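\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}

\title{Secret Communication with Lasting Deniability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tip that can be denied today may be exposed by tomorrow's news, because the receiver cannot forget it. We ask what can be communicated in the model of Cheng, Kim, and Tam (2026) when public news keeps arriving and the receiver's action must be plausibly deniable at every date. The answer depends on how far ahead the sender sees the news. Suppose first that news never rules out a state. Without foresight, lasting deniability is then equivalent to a differential privacy constraint whose bounds are set by the news that may still arrive. With two states and i.i.d.\ news, this leaves no room for communication, and bounded foresight only lets the sender leak news he foresees. With i.i.d.\ Gaussian news, we construct a secret communication that is best among those without foresight, at all dates and for all single-crossing receivers. If instead the sender foresees all news, a Blackwell-greatest lastingly deniable communication exists for every news process. With two states or conditionally atomless news, one secret message sent at the start implements it.
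\end{abstract}

\newpage
\section{Introduction}

People who act on confidential information often need a public reason for what they do. An investor who sells after a tip can point to a disappointing report. A compliance officer who acts on a whistleblower's word can point to an irregularity in the accounts. \citet{ckt} turn this need into a constraint on information design. In their model a message is \emph{secret} if it is independent of the state. It is \emph{plausibly deniable} if the receiver's response could have been chosen, on public information alone, by someone with single-crossing preferences and the same default action. They show that much can be said under both constraints.

Public reasons, however, can expire. The disappointing report is followed by a good one, and the irregularity turns out to be a clerical error. The receiver still knows what she was told. If she goes on selling or investigating, she now does so against the public evidence. A sender who wants to stay protected must therefore take account of news that has not yet arrived.

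This paper asks how much can be communicated when deniability has to last. The state is fixed, public news arrives over time, and the receiver acts at each date on everything she has heard. We require each action to be deniable given the news available when it is taken. The answer turns on something that plays no role in the one-shot problem: the sender's \emph{foresight}, the number of dates by which he sees the news ahead of the public.

A simple case shows the range of possibilities. The state is good or bad, and each day brings a good or bad report of the same accuracy. Call a date a \emph{tie} if the two kinds of report have been equally frequent so far. A sender without foresight can tell the receiver nothing, even though he knows the state. A tie may always recur, only the default action can be justified at a tie, and any informative tip would then move some receiver away from it. A sender who foresees all the reports can instead announce, at the outset, \emph{the date of the last tie}. This date is independent of the state. Until it comes, the receiver keeps her prior. The next report then tells her the state, and the public evidence stays on her side forever. At every date, this one message is as informative as the best message that has to be deniable at that date only.

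Our results extend both halves of this example to any finite number of states. When news never rules out a state, lasting deniability without foresight is equivalent to a form of differential privacy (Theorem \ref{thm:privacy}). The likelihood ratio of the sender's messages between adjacent states must lie between two bounds. The bounds are determined by the \emph{directional} histories, those with a likelihood monotone in the state, that can still be reached. If a tie can always be reached, or if there are two states and the news is i.i.d., a sender with bounded foresight can make no use of his knowledge of the state (Corollary \ref{cor:leak}).

The bounds widen over time, so the sender may be able to say more later. Without foresight there is a best message for each single date, but the best messages for different dates can conflict. We show that they do not conflict when the news is Gaussian. A noisy report of the state, revised as the bounds widen, is then optimal at all dates for all single-crossing receivers, and it can be sent secretly (Theorem \ref{thm:gaussian}).

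With full foresight, a Blackwell-greatest lastingly deniable communication exists for every news process (Theorem \ref{thm:foresight}). The receiver learns today exactly what she could be told at the next directional date. Thus the need to remain deniable costs nothing at directional histories. Its whole cost falls on the other histories, where one-shot deniability imposes no restriction at all. If every history is directional, or if the news is conditionally atomless, a single secret message attains this optimum, and the receiver decodes it gradually as the news arrives (Theorem \ref{thm:single}). For Gaussian news we also find the exact exponential rates at which the receiver learns. No bounded amount of foresight changes these rates, while full foresight raises them for every interior pair of adjacent states (Proposition \ref{prop:rates}).

\medskip

Section \ref{sec:literature} reviews earlier work and Section \ref{sec:model} sets up the model. Sections \ref{sec:bounded} and \ref{sec:full} treat bounded and full foresight. Section \ref{sec:discussions} discusses assumptions and limits, and Section \ref{sec:conclusion} concludes. The appendix contains the proofs.

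\subsection{Related Literature}\label{sec:literature}

The closest paper is \citet{ckt}. We use their two constraints, their classification of rationalizable actions, and their decomposition of monotone likelihoods into tails. \citet{cavounidis} characterize what can be communicated under the perfect secrecy of \citet{shannon} when sender and receiver share side information, and show that maximal experiments are random partitions. See also \citet{strack} and \citet{he}. These papers are static. In \citet{antic}, a conversation unfolds over time and must leave a final decision deniable. Here the receiver acts repeatedly, and the evidence against which she is judged changes exogenously. \citet{bizzotto} study persuasion with exogenous news, without a deniability constraint.

Differential privacy \citep{dwork} is often offered as a guarantee of deniability, recently by \citet{richter} for whistleblowers. \citet{bindschaedler} derive it from a different notion of deniability, for synthetic data. Our derivation starts from the rationalizability of actions, and it identifies the privacy bounds from the news process. Given such bounds, we build on the optimality of the geometric mechanism \citep{ghosh}, which \citet{schmutte} establish for monotone decision problems. Our one-date optimum adapts this result to unequal bounds. It composes trade-off functions as in \citet{awan} and uses the comparison argument of \citet{lehmann} and \citet{quah}. \citet{gupte} and \citet{koufogiannis} show that geometric and Laplace noise can be reduced gradually without loss. Our bounds are asymmetric and vary with the state and the history. For such bounds gradual release can fail (Example \ref{ex:conflict}), and Theorem \ref{thm:gaussian} shows that it succeeds for those generated by Gaussian news.

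Our construction under full foresight uses maximal agreement couplings of two processes, due to \citet{vollering} and \citet{ernst}. We apply them on a clock that advances only at directional dates, and chain them across states. The last-tie message is a discrete relative of the coupling of drifting Brownian motions in \citet{hummel} and of the last-passage formulas of \citet{madan}. To our knowledge, lasting deniability has not been studied, nor connected to either of these literatures.

\section{The Model}\label{sec:model}

\subsection{Setup}

The state $\omega\in\Omega=\{1,\dots,n\}$, $n\ge2$, is drawn once from a full-support prior $\mu$. The receiver (she) has a finite ordered action set $A$ with a default action $a_0$ that is neither the lowest nor the highest. Her utility $u$ is \emph{single-crossing}: for $a'>a$ and $k'>k$, if $u(a',k)-u(a,k)$ is nonnegative (positive), so is $u(a',k')-u(a,k')$. As in \citet{ckt}, others know only that $u$ lies in the class $\cU$ of single-crossing utilities for which $a_0$ is uniquely optimal at $\mu$.

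\paragraph{Public news} At each date $t=1,2,\dots$ everyone observes an item $x_t$ in a standard Borel space. The path $x=(x_1,x_2,\dots)$ has an arbitrary law $P_k$ in state $k$. Write $x^t=(x_1,\dots,x_t)$, let $p_t$ be the posterior given $x^t$, and let
\[
f^t_k=p_t(k)/\mu(k),\qquad f^0_k=1,
\]
be the likelihood of $x^t$ in state $k$, fixed as a Borel function of $x^t$. A history $x^t$ is \emph{decreasing} or \emph{increasing} if $f^t_k$ is weakly so in $k$. It is \emph{directional} if it is either, and a \emph{tie} if it is both. With two states every history is directional. News is \emph{inconclusive} if $f^t_k>0$ almost surely for all $t$ and $k$. By i.i.d.\ news we mean i.i.d.\ given the state.

\begin{example}[Binary reports]\label{ex:binary}
Let $n=2$ and $x_t\in\{-1,1\}$ be i.i.d., with $P_2(x_t=1)=P_1(x_t=-1)\in(1/2,1)$. With $S_t=x_1+\dots+x_t$, the history is increasing if $S_t\ge0$ and decreasing if $S_t\le0$.
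\end{example}

\paragraph{Communication} The sender (he) knows the state and sends a message $y_t$, also in a standard Borel space, at each date. A \emph{communication} is a joint law of $(\omega,x,y)$ with the given marginal on $(\omega,x)$. It has \emph{foresight} $\ell\in\{0,1,\dots,\infty\}$ if, for every $t$, the messages $y^t$ are independent of $x$ given $(\omega,x^{t+\ell})$. Foresight $0$ means that the sender sees the news when everyone else does. Foresight $\infty$ imposes no restriction.

The receiver knows the communication. At date $t$ she forms the posterior $\pi_t$ given $(x^t,y^t)$ and publicly takes an action that is optimal at $\pi_t$. Her actions do not affect what she observes later.

\subsection{Secrecy and Lasting Deniability}

\begin{definition}
A communication is \textbf{secret} if the sequence $y$ is independent of $\omega$. It is \textbf{lastingly deniable} if at every date $t$, almost surely, each action that is optimal at $\pi_t$ for some $u\in\cU$ is optimal at $p_t$ for some $\tilde u\in\cU$.
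\end{definition}

Let $\Delta^-$ and $\Delta^+$ be the sets of beliefs $p$ for which $p(k)/\mu(k)$ is weakly decreasing and weakly increasing in $k$. They meet only at $\mu$. By Lemma 2 of \citet{ckt}, the set of actions optimal at $p$ for some $u\in\cU$ is $\{a_0\}$ if $p=\mu$, is $\{a\le a_0\}$ on the rest of $\Delta^-$, is $\{a\ge a_0\}$ on the rest of $\Delta^+$, and is $A$ elsewhere. Lasting deniability therefore says that, almost surely and for all $t$,
\begin{equation}\label{eq:PD}
p_t\in\Delta^-\ \Rightarrow\ \pi_t\in\Delta^-
\qquad\text{and}\qquad
p_t\in\Delta^+\ \Rightarrow\ \pi_t\in\Delta^+ .
\end{equation}

\subsection{The Sender's Problem}

Let $\cH_\ell$ be the set of lastingly deniable communications with foresight $\ell$, so that $\cH_0\subseteq\cH_1\subseteq\dots\subseteq\cH_\infty$. Write $V_u(p)=\max_a\sum_kp(k)u(a,k)$. A member of $\cH_\ell$ is \emph{greatest} if it maximizes $\E V_u(\pi_t)$ over $\cH_\ell$ for every $u\in\cU$ and every $t$. It is \emph{Blackwell-greatest} if it maximizes $\E V(\pi_t)$ for every continuous convex $V$ and every $t$. In either case the sender needs to know neither the receiver's utility nor how she weights different dates.

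We leave secrecy out of the definition of $\cH_\ell$. Our upper bounds then hold with or without it, and a greatest element that is secret also solves the problem with both constraints. When the first news item is atomless, it supplies a one-time pad.

\begin{lemma}\label{lem:pad}
Suppose $x_1$ has an atomless law. For every communication with finitely many messages at each date, there is a secret communication with the same foresight and the same posteriors $(\pi_t)$.
\end{lemma}

\section{Communication with Bounded Foresight}\label{sec:bounded}

\subsection{Characterization of Lasting Deniability}

Suppose that news is inconclusive. At a decreasing history $x^s$, the public evidence favors state $k$ over $k+1$ by the factor $f^s_k/f^s_{k+1}\ge1$. By \eqref{eq:PD}, the sender's messages may favor $k+1$ by at most this factor. A sender who cannot tell which history will occur must respect the smallest such factor that remains possible.

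Accordingly, for $k<n$, let $\beta^t_k\in[1,\infty]$ be the largest function of $x^t$, and $\alpha^t_k\in[0,1]$ the smallest, such that almost surely, for all $s\ge t$,
\begin{equation}\label{eq:bounds}
\beta^t_k\le \frac{f^s_k}{f^s_{k+1}}\ \text{ if $x^s$ is decreasing},
\qquad
\alpha^t_k\ge \frac{f^s_k}{f^s_{k+1}}\ \text{ if $x^s$ is increasing}.
\end{equation}
These are a conditional essential infimum and supremum. With discrete news, $\beta^t_k$ is simply the infimum of the ratio over the decreasing continuations of $x^t$ that have positive probability, including $x^t$ itself. Fewer continuations remain as time passes, so $\beta^t_k$ weakly rises and $\alpha^t_k$ weakly falls with $t$.

For a communication with foresight $\ell<\infty$, let $Q^t_k$ be the law of $y^t$ given $\omega=k$ and $x^{t+\ell}$.

\begin{theorem}\label{thm:privacy}
Suppose news is inconclusive and $\ell<\infty$. Every communication in $\cH_\ell$ satisfies, almost surely,
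\begin{equation}\label{eq:DP}
\alpha^{t+\ell}_k\,Q^t_k\ \le\ Q^t_{k+1}\ \le\ \beta^{t+\ell}_k\,Q^t_k
\qquad\text{for all $t$ and all $k<n$},
\end{equation}
where an infinite upper bound is no restriction. Conversely, a communication with foresight $0$ that satisfies \eqref{eq:DP} for $\ell=0$ is lastingly deniable.
\end{theorem}

With bounds $e^{-\varepsilon}$ and $e^{\varepsilon}$, condition \eqref{eq:DP} is $\varepsilon$-differential privacy between adjacent states. Note that the probability of a continuation does not enter the bounds. A remote possibility constrains the sender as much as a likely one. If either bound equals one, then $Q^t_k=Q^t_{k+1}$, because both are probability measures.

\begin{corollary}\label{cor:leak}
Suppose news is inconclusive and one of the following holds:
\begin{enumerate}[(i)]
\item $n=2$ and the news is i.i.d.;
\item after almost every history, a later tie has positive conditional probability.
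\end{enumerate}
Then, for $\ell<\infty$ and every communication in $\cH_\ell$, the messages $y^t$ are independent of $\omega$ given $x^{t+\ell}$. In particular, $\pi_t=p_t$ at all dates if $\ell=0$.
\end{corollary}

In these environments every lastingly deniable tip is a leak of news that will soon be public. For binary reports we can say exactly how much should be leaked.

\begin{proposition}\label{prop:binary}
In Example \ref{ex:binary}, let $\ell<\infty$, and let $\nu_t$ be the earlier of $t+\ell$ and the first tie at or after date $t$. The communication $y_t=(|S_1|,\dots,|S_{\nu_t}|)$ is secret and Blackwell-greatest in $\cH_\ell$.
\end{proposition}

The sender keeps the receiver $\ell$ days ahead of the public, except that he never lets her see past the next tie.

\subsection{Optimal Communication without Foresight}

When the bounds leave room, the sender should exhaust them. For a single date, he orders his messages so that, for each $k$, low messages meet the lower bound in \eqref{eq:DP} and high messages meet the upper bound.

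\begin{proposition}\label{prop:onedate}
Suppose news is inconclusive, and fix $t$. Some communication in $\cH_0$, consisting of one $n$-valued message at date $t$, maximizes $\E[V_u(\pi_t)\mid x^t]$ over $\cH_0$, almost surely, for every $u\in\cU$.
\end{proposition}

The bounds apply to all messages sent so far. An early message can therefore use up room in a way that the sender later regrets.

\begin{example}\label{ex:conflict}
Let $n=3$, and describe each history by eight times its probabilities in the three states. At date $1$ the history is $v=(7,5,6)$ or $(1,3,2)$. At date $2$, $v$ splits into $w=(5,4,5)$ and $(2,1,1)$. At date $3$, $w$ splits into $(4,2,1)$ and $(1,2,4)$. There is no other news. Then $\cH_0$ has no greatest element.
\end{example}

At $v$, the sender may separate states $1$ and $2$ but not states $2$ and $3$. The appendix shows that if he does so as well as he can, he loses the best way to separate states $1$ and $3$ at $w$.

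We now show that this conflict is absent under \emph{Gaussian news}: $x_t=\theta_\omega+\varepsilon_t$, where $\theta_1<\dots<\theta_n$ and the $\varepsilon_t$ are independent standard normals. Write
\[
S_t=x_1+\dots+x_t,\qquad \delta_k=\theta_{k+1}-\theta_k,\qquad c_k=(\theta_k+\theta_{k+1})/2 .
\]
Then $\log(f^t_k/f^t_{k+1})=\delta_k(tc_k-S_t)$. So a history is decreasing exactly when $S_t\le tc_1$, and increasing exactly when $S_t\ge tc_{n-1}$. Up to bounded terms given in \eqref{eq:gaussbounds},
\[
\log\beta^t_k\approx t\,\delta_k(c_k-c_1),\qquad \log\alpha^t_k\approx -t\,\delta_k(c_{n-1}-c_k).
\]
A history that points to an extreme state strongly favors one of two adjacent interior states over the other. Between such states the sender's room grows steadily.

For $m\in\Omega$, define the \emph{tent} $g^{t,m}\in\R^n$ by
\begin{equation}\label{eq:tent}
g^{t,m}_m=1,\qquad
\frac{g^{t,m}_{k+1}}{g^{t,m}_k}=
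\begin{cases}\beta^t_k&\text{if }k<m,\\ \alpha^t_k&\text{if }k\ge m.\end{cases}
\end{equation}
It is the likelihood that points to state $m$ as sharply as the bounds allow.

\begin{theorem}\label{thm:gaussian}
With Gaussian news, $\cH_0$ has a greatest element that is secret. If $n\le3$, every member of $\cH_0$ has $\pi_t=p_t$. If $n\ge4$, a greatest element is obtained by encrypting reports $m_t\in\Omega$ such that, given the news, the likelihood of $(m_1,\dots,m_t)$ is proportional to the tent $g^{t,m_t}$.
\end{theorem}

The main step is to show that, whatever news arrives, each of yesterday's tents is a nonnegative combination of today's. The sender can then revise his report at random so that the new report makes all earlier ones redundant. The receiver ends up as well informed as if he had saved all his room for today.

\section{Communication with Full Foresight}\label{sec:full}

A sender who foresees the news can condition his tips on the histories that will in fact occur. He is still constrained, because the receiver also draws inferences when a tip is withheld. In this section the news process is arbitrary unless we say otherwise.

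\subsection{The Greatest Communication}

The set $\Delta^-$ is a simplex whose vertices are the lower-tail beliefs $\mu(\cdot\mid\{1,\dots,k\})$. Likewise, the vertices of $\Delta^+$ are the upper-tail beliefs. For convex $V$, let $\widehat V$ be the function on $\Delta^-\cup\Delta^+$ that agrees with $V$ at these vertices and is affine on each simplex. At a directional history, the best message that is deniable at that date alone splits $p_t$ into vertices and yields $\widehat V(p_t)$. At other histories it reveals the state \citep[Proposition 1]{ckt}.

Let $e_k$ be the belief that is certain of state $k$, and let
\[
\tau_t=\inf\{s\ge t: x^s\text{ is directional}\}\in\{t,t+1,\dots,\infty\}.
\]

\begin{theorem}\label{thm:foresight}
For every news process, $\cH_\infty$ has a Blackwell-greatest element. Its messages are intervals of states $B_1\supseteq B_2\supseteq\cdots$ containing $\omega$, and $\pi_t=\mu(\cdot\mid B_t)$. The interval $B_t$ is a lower tail if $x^{\tau_t}$ is decreasing, an upper tail if $x^{\tau_t}$ is increasing, and $\{\omega\}$ if $\tau_t=\infty$. For every continuous convex $V$,
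\begin{equation}\label{eq:value}
\E V(\pi_t)=\E\big[\widehat V(p_{\tau_t})\,\mathbf 1\{\tau_t<\infty\}\big]+\E\big[V(e_\omega)\,\mathbf 1\{\tau_t=\infty\}\big].
\end{equation}
\end{theorem}

The upper bound is intuitive. The receiver cannot know more today than she will know at date $\tau_t$, and at that date she can know at most a tail. The substance of the theorem is that all these bounds are attained together. By Lemma \ref{lem:pad}, they can be attained secretly whenever $x_1$ is atomless.

\subsection{Implementation by One Secret Message}

The sender often needs to speak only once.

\begin{theorem}\label{thm:single}
For every news process there is a secret communication in $\cH_\infty$ that consists of one message at date $1$ and satisfies $\E[V(\pi_t)\mid x^t]=\widehat V(p_t)$ at almost every directional history, for all $t$ and all continuous convex $V$. It is Blackwell-greatest in $\cH_\infty$ if either
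\begin{enumerate}[(i)]
\item every history is directional, as when $n=2$; or
\item the law of each $x_t$ given $(\omega,x^{t-1})$ is almost surely atomless.
\end{enumerate}
\end{theorem}

\subsubsection{Sketch of the Proofs of Theorems \ref{thm:foresight} and \ref{thm:single}}

The message is a list $\psi=(\psi_1,\dots,\psi_n)$ of news paths. It says: if the state is $k$, the news will be $\psi_k$. This is the signal representation of \citet{green} used by \citet{ckt}, applied to whole paths. Any coupling of $P_1,\dots,P_n$ gives a secret message of this form. At date $t$ the receiver has crossed out the states whose paths the news has contradicted.

Deniability requires the surviving states to form a lower tail whenever the history is decreasing. That is, if $\psi_{k+1}$ reaches a decreasing history, $\psi_k$ must have followed it all the way there. Increasing histories impose the mirror condition. Both conditions concern only adjacent states, and both say that the two paths agree as often as their laws permit. So it is enough to couple each adjacent pair and link the couplings in a chain.

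Agreement at any other history only withholds information. We therefore cut the news into blocks that end at directional dates, and maximize agreement block by block. The interval $B_t$ consists of the states whose paths survive the block containing date $t$. Under (ii), paths that part within a block do so at its first date, so the list alone reveals $B_t$ on time.

\medskip

With binary reports, the list can be replaced by one number.

\begin{corollary}\label{cor:lasttie}
In Example \ref{ex:binary}, announcing $T=\max\{s\ge0:S_s=0\}$ at date $1$ is secret and Blackwell-greatest in $\cH_\infty$. The receiver holds her prior through date $T$ and knows the state afterward.
\end{corollary}

\subsection{The Value of Foresight}

To compare the regimes, consider how well the receiver can tell state $k$ from state $k+1$. The smallest sum of her two error probabilities is
\[
\mathrm{err}_k(t)=\E\min\{\pi_t(k)/\mu(k),\ \pi_t(k+1)/\mu(k+1)\}.
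\]
Let $\mathrm{err}^\ell_k(t)$ be its infimum over $\cH_\ell$. With Gaussian news and no communication, the error decays at the familiar exponential rate $\delta_k^2/8$.

\begin{proposition}\label{prop:rates}
With Gaussian news, let $d_k=\min\{c_k-c_1,\ c_{n-1}-c_k\}$. For $2\le k\le n-2$,
\[
\lim_{t\to\infty}-\frac1t\log \mathrm{err}^\ell_k(t)=
\begin{cases}
\delta_kd_k&\text{if }\ell<\infty,\\[2pt]
\tfrac12\,(d_k+\delta_k/2)^2&\text{if }\ell=\infty,
\end{cases}
\]
and $\delta_k^2/8<\delta_kd_k<\frac12(d_k+\delta_k/2)^2$. For $k\in\{1,n-1\}$ the limit is $\delta_k^2/8$ for every $\ell$. All these rates are attained by secret communications.
\end{proposition}

The rate is linear in the distance from the extreme states under bounded foresight, and quadratic under full foresight. For instance, take $\theta_k=k$ and $n=10$. The rate for the middle pair is $1/8$ without communication, $4$ with any bounded foresight, and $81/8$ with full foresight.

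\section{Discussions}\label{sec:discussions}

\paragraph{On the Receiver's Behavior} We follow \citet{ckt} in assuming that the receiver acts on what she believes. If she could be trusted to ignore a tip whenever it became awkward, the sender would not need to limit her information. The model fits a source who bears the cost of exposure and cannot count on such restraint.

\paragraph{On What the Observer Checks} The justifying utility $\tilde u$ may differ across dates. An observer who demanded one utility for the entire record would impose a stronger constraint. Our upper bounds and Corollary \ref{cor:leak} would continue to hold, but our constructions need not remain feasible. Secrecy, as in the one-shot model, restricts only the marginal law of the messages. It offers no protection against an observer who sees the news and also knows how the messages depend on it.

\paragraph{Cases Not Covered} For $0<\ell<\infty$, condition \eqref{eq:DP} is only necessary. In that range we have found the exact optimum for binary reports and the exact rates for Gaussian news. With discrete news and non-directional histories, secrecy can bind even in one period, and we do not claim that the message in Theorem \ref{thm:single} is optimal at those histories.

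\section{Conclusion}\label{sec:conclusion}

When deniability has to last, knowing the state is of limited use to a sender who does not also know what the public will learn. Without foresight he must guard against every history that could still occur. Under inconclusive news this amounts to differential privacy, and in some standard environments to silence. With full foresight he can meet the one-shot bound at all directional dates together. For an institution that protects sources, the lesson is that a report cannot be judged safe from the evidence on file alone. Its safety also depends on whether later evidence can reverse that record.

\appendix
\part*{Appendix}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs for Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{lem:pad}]
We use a consequence of Lyapunov's convexity theorem \citep{dww}: given finitely many finite atomless measures and an integer $N$, there is a partition into $N$ measurable sets that divides each measure equally.

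Identify the date-$t$ messages with the integers modulo $N_t$, and suppose $\tilde y^{t-1}$ has been defined. The measures
\[
\Pr(x_1\in\cdot\,,\ \omega=k,\ \tilde y^{t-1}=v,\ y_t=m),
\]
indexed by $(k,v,m)$, are atomless and finite in number. So there is a function $\kappa_t(x_1)$ that is uniform modulo $N_t$ and independent of $(\omega,\tilde y^{t-1},y_t)$. Put $\tilde y_t=y_t+\kappa_t(x_1)$. Then $\tilde y_t$ is independent of $(\omega,\tilde y^{t-1})$ for each $t$, so $\tilde y$ is independent of $\omega$. Given $x_1$, the sequences $y^t$ and $\tilde y^t$ determine each other. Hence posteriors and foresight are unchanged.
\end{proof}

\section{Proofs for Section \ref{sec:bounded}}

\subsection{Proofs of Theorem \ref{thm:privacy}, Corollary \ref{cor:leak}, and Proposition \ref{prop:binary}}

\begin{proof}[Proof of Theorem \ref{thm:privacy}]
Fix $t$, a measurable set $C$ of message histories, and $s\ge t+\ell$. By the definition of foresight,
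\begin{equation}\label{eq:joint}
f^s_k\,Q^t_k(C)=\frac{\Pr(\omega=k,\ y^t\in C\mid x^s)}{\mu(k)}
=\E\Big[\mathbf 1\{y^t\in C\}\frac{\pi_s(k)}{\mu(k)}\Bigm| x^s\Big].
\end{equation}

\noindent\textbf{Necessity.} By \eqref{eq:PD}, the right side is decreasing in $k$ when $x^s$ is decreasing, and increasing in $k$ when $x^s$ is increasing. Let $\rho=Q^t_{k+1}(C)/Q^t_k(C)\in[0,\infty]$, with $0/0=1$. Almost surely, for all $s\ge t+\ell$, we then have $\rho\le f^s_k/f^s_{k+1}$ at decreasing histories and $\rho\ge f^s_k/f^s_{k+1}$ at increasing ones. Since $\rho$ is a function of $x^{t+\ell}$, the functions $\max\{\rho,1\}$ and $\min\{\rho,1\}$ are candidates in \eqref{eq:bounds}. Hence $\alpha^{t+\ell}_k\le\rho\le\beta^{t+\ell}_k$. Applying this to a countable generating algebra of sets $C$ gives \eqref{eq:DP}.

\medskip\noindent\textbf{Sufficiency.} Let $\ell=0$ and let $x^t$ be decreasing. Then $\beta^t_k\le f^t_k/f^t_{k+1}$, so \eqref{eq:DP} gives $f^t_{k+1}Q^t_{k+1}\le f^t_kQ^t_k$. By \eqref{eq:joint} with $s=t$, the measure $f^t_kQ^t_k$ has density $\pi_t(k)/\mu(k)$ with respect to the law of $y^t$ given $x^t$. Thus $\pi_t\in\Delta^-$ almost surely. The increasing case is symmetric.
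\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:leak}]
It suffices to show that, almost surely, $\alpha^t_k=1$ or $\beta^t_k=1$ for each $t$ and $k$. Under (ii) this is immediate from \eqref{eq:bounds}.

Under (i), $Z_t=\log(f^t_1/f^t_2)$ is a random walk in each state. Its step $\xi$ has equivalent laws in the two states, and $e^\xi$ has mean one in state $2$. So either $\xi=0$ almost surely, in which case every history is a tie, or the support of $\xi$ contains points of both signs. In the latter case, the realized value $z=Z_t$ almost surely lies in the support of a sum of $t$ steps. If $z=0$ we are done. Otherwise choose $b$ in the support of $\xi$ with the sign opposite to $z$. Given $\epsilon>0$, Dirichlet's approximation theorem provides integers $i\ge1$ and $j\ge0$ with $|iz+jb|<\epsilon$. The point $(i-1)z+jb$ lies in the support of the sum of the next $(i-1)t+j$ steps. Hence, with positive conditional probability, $|Z_s|<\epsilon$ for some $s\ge t$. Every history is directional, so $\beta^t_1\le e^\epsilon$ or $\alpha^t_1\ge e^{-\epsilon}$. Let $\epsilon\to0$.
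\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:binary}]
Take any member of $\cH_\ell$. The posterior given $(x^{\nu_t},y^t)$ is $p_{\nu_t}$. On $\{\nu_t=t+\ell\}$ this follows from Corollary \ref{cor:leak}. On $\{\nu_t=s\}$ with $s<t+\ell$, date $s$ is a tie, and \eqref{eq:PD} forces $\pi_s=\mu=p_s$. Thus $\pi_t=\E[p_{\nu_t}\mid x^t,y^t]$, and $\E V(\pi_t)\le\E V(p_{\nu_t})$ for convex $V$.

Now take the proposed communication, which has foresight $\ell$. The stopping times $\nu_t$ are nondecreasing, and $S$ does not cross zero between $t$ and $\nu_t$. So $(x^t,y^t)$ and $x^{\nu_t}$ determine each other, and $\pi_t=p_{\nu_t}$. Moreover, $S_{\nu_t}$ is zero or has the sign of $S_t$, and it is zero when $S_t$ is. This gives \eqref{eq:PD}. Finally, the map $x\mapsto-x$ carries $P_1$ to $P_2$ and leaves $y$ unchanged, so the communication is secret.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:onedate} and Example \ref{ex:conflict}}

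Fix numbers $0<\alpha_k\le1\le\beta_k<\infty$. Call an experiment $(Q_k)$ \emph{admissible} if $\alpha_kQ_k\le Q_{k+1}\le\beta_kQ_k$ for all $k<n$. Call an experiment $(G_k)$ with messages $1,\dots,n$ \emph{tight} if for each $k<n$ there is a cutoff $j_k\in\{0,\dots,n\}$ such that $G_{k+1}(m)=\alpha_kG_k(m)$ for $m\le j_k$ and $G_{k+1}(m)=\beta_kG_k(m)$ for $m>j_k$.

\begin{lemma}\label{lem:tight}
A tight experiment exists and can be chosen as a Borel function of the bounds. Let $G$ be tight, $Q$ admissible, and $u$ single-crossing. For every decision rule under $Q$, some randomized rule under $G$ yields at least as much in every state.
\end{lemma}

\begin{proof}
Let $\Phi_k(p)=\max\{\alpha_kp,\ 1-\beta_k(1-p)\}$. This is an increasing bijection of $[0,1]$, with slope $\alpha_k$ below some point and slope $\beta_k$ above it. Consider a signal in $[0,1]$ that is uniform in state $1$ and has distribution function $\Phi_{k-1}\circ\dots\circ\Phi_1$ in state $k$. The ratio of its densities in states $k+1$ and $k$ is $\alpha_k$ below some point and $\beta_k$ above it. These $n-1$ points cut $[0,1]$ into $n$ possibly empty intervals. Reporting the interval is a tight experiment, and it is Borel in the bounds.

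Now let $G$ be any tight experiment. Spread message $m$ uniformly over $(m-1,m]$, and let $F_k$ be the continuous distribution function of the resulting signal $Z$ in state $k$. At each $z$, tightness gives either $F_{k+1}(z)=\alpha_kF_k(z)$ or $1-F_{k+1}(z)=\beta_k(1-F_k(z))$. So $F_{k+1}\le\Phi_k\circ F_k$. Given a rule under $Q$, let $H_k(a)$ be the probability in state $k$ of an action at most $a$. Admissibility gives $H_{k+1}\ge\Phi_k\circ H_k$. Define
\[
\phi_k(z)=\min\{a:H_k(a)\ge F_k(z)\}.
\]
In state $k$, $\phi_k(Z)$ has distribution function $H_k$. Also $\phi_{k+1}(z)\le\phi_k(z)$, because $H_k(a)\ge F_k(z)$ implies $H_{k+1}(a)\ge\Phi_k(F_k(z))\ge F_{k+1}(z)$.

It remains to find, for actions $\phi_1\ge\dots\ge\phi_n$, one action $b$ with $u(b,k)\ge u(\phi_k,k)$ for all $k$. We argue as in \citet{quah}. Start with $b=\phi_1$, and suppose $b\ge\phi_k$ works for states $1,\dots,k$. If it works for state $k+1$, keep it. Otherwise the lower action $\phi_{k+1}$ is strictly better than $b$ in state $k+1$. By single crossing it is then strictly better in all lower states, so replace $b$ by $\phi_{k+1}$. Taking the final action $b$ at each $z$ gives the required rule.
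\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:onedate}]
Suppose first that the bounds at $x^t$ are positive and finite. Send a tight experiment for these bounds at date $t$, and nothing at other dates. The bounds widen over time, so \eqref{eq:DP} holds at every date. Theorem \ref{thm:privacy} gives feasibility. It also shows that every competitor is admissible given $x^t$, so Lemma \ref{lem:tight} gives optimality.

In general, let $G^N$ be tight for the bounds $\max\{\alpha^t_k,1/N\}$ and $\min\{\beta^t_k,N\}$. Send the lexicographically smallest limit point $G$ of $(G^N)$, which is measurable in $x^t$ and satisfies the original bounds. Take any competitor's state-dependent distribution of actions, and mix it with the uniform distribution on $A$ with weight $\epsilon$. The mixture satisfies the truncated bounds once $N\ge|A|/\epsilon$, so $G^N$ does at least as well as the mixture. Let $N\to\infty$ along a subsequence converging to $G$, and then let $\epsilon\to0$.
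\end{proof}

\begin{proof}[Proof for Example \ref{ex:conflict}]
We have $\alpha=(1/2,1/2)$ at both $v$ and $w$, while $\beta=(2,1)$ at $v$ and $\beta=(2,2)$ at $w$. Call the mass of $Q^t_j\wedge Q^t_k$ the \emph{overlap} of states $j$ and $k$.

A greatest element must minimize every overlap at every history. To see this, fix a history with public belief $p$, and for $j<k$ let $D=e_k/p(k)-e_j/p(j)$. If $D$ has nonpositive prior mean, let $u(a,\cdot)$ be $D$ for $a>a_0$, zero for $a_0$, and a large negative constant for $a<a_0$. This utility lies in the closure of $\cU$: subtract $\epsilon$ from $D$ below $k$ and add $\epsilon^2$ above $k$. If the prior mean is positive, use the mirror construction, with $-D$ for $a<a_0$. The conditional value at the given history is one minus the overlap. By Proposition \ref{prop:onedate} and continuity in $u$, a greatest element maximizes this value.

At $v$, the bounds give $Q^1_2=Q^1_3$ and $Q^1_1\wedge Q^1_2\ge(Q^1_1+Q^1_2)/3$. So the smallest overlap of states $1$ and $2$ is $2/3$. It is attained exactly when the date-$1$ messages split into a set $H$ on which $Q^1_2=2Q^1_1$ and a set $L$ on which $Q^1_2=Q^1_1/2$. Then $Q^1_1(H)=Q^1_3(L)=1/3$.

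At $w$, the bounds between states $1$ and $2$ are already met with equality on $\{y_1\in H\}$ and $\{y_1\in L\}$, hence on all their subsets. Therefore $Q^2_3\ge Q^2_2/2=Q^2_1$ on the first set, and $Q^2_3\le2Q^2_2=Q^2_1$ on the second. The overlap of states $1$ and $3$ is thus $Q^1_1(H)+Q^1_3(L)=2/3$. But the sender could speak only at $w$, using the distributions $(4,1,1)/6$, $(2,2,2)/6$, and $(1,1,4)/6$ in the three states. This satisfies the bounds and has overlap $1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gaussian}}

\begin{lemma}\label{lem:tents}
Let $0<\alpha_k<\beta_k<\infty$, and define tents $g^1,\dots,g^n$ from these numbers as in \eqref{eq:tent}. Suppose a positive vector $q$ satisfies $q_{k+1}/q_k=\alpha_k^{\lambda_k}\beta_k^{1-\lambda_k}$ with $0\le\lambda_1\le\dots\le\lambda_{n-1}\le1$. Then $q$ is a nonnegative combination of the tents, with weights continuous in $(q,\alpha,\beta)$.
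\end{lemma}

\begin{proof}
Put $L_k=(\beta_kq_k-q_{k+1})/(\beta_k-\alpha_k)$ for $k<n$ and $L_n=q_n$, so that
\begin{equation}\label{eq:split}
q_{k+1}=\alpha_kL_k+\beta_k(q_k-L_k).
\end{equation}
The weighted inequality of arithmetic and geometric means gives
\[
\frac{q_{k+1}}{q_k}\le\lambda_k\alpha_k+(1-\lambda_k)\beta_k,
\qquad
\frac{q_k}{q_{k+1}}\le\frac{\lambda_k}{\alpha_k}+\frac{1-\lambda_k}{\beta_k}.
\]
These rearrange to $L_k\ge\lambda_kq_k$ and $\alpha_kL_k\le\lambda_kq_{k+1}$. Set $\lambda_n=1$, $w_1=L_1\ge0$, and
\[
w_m=L_m-\alpha_{m-1}L_{m-1}\ \ge\ (\lambda_m-\lambda_{m-1})q_m\ \ge\ 0\qquad(m\ge2).
\]
Upward induction on $k$ gives $\sum_{m\le k}w_mg^m_k=L_k$. Downward induction gives $\sum_{m>k}w_mg^m_k=q_k-L_k$. Indeed, this holds for $k=n$, and if it holds for $k+1$, then by \eqref{eq:split},
\[
\sum_{m>k}w_mg^m_k=\frac{w_{k+1}+q_{k+1}-L_{k+1}}{\beta_k}=\frac{q_{k+1}-\alpha_kL_k}{\beta_k}=q_k-L_k .
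\]
Adding the two sums gives $q=\sum_mw_mg^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gaussian}]
\textbf{Step 1: The bounds.} At a decreasing history $x^s$ with $s>t$,
\[
\log(f^s_k/f^s_{k+1})\ge\delta_k(t+1)(c_k-c_1).
\]
Whatever $x^t$ is, this value is approached with positive probability at $s=t+1$. The present history contributes to \eqref{eq:bounds} only if it is itself directional. Let $z^-_t=tc_1-S_t$ and $z^+_t=S_t-tc_{n-1}$, each replaced by $\infty$ if it is negative. Then $\log\beta^t_k=\delta_k\overline b^{\,t}_k$ and, symmetrically, $\log\alpha^t_k=\delta_k\underline b^{\,t}_k$, where
\begin{equation}\label{eq:gaussbounds}
\begin{aligned}
\overline b^{\,t}_k&=t(c_k-c_1)+\min\{c_k-c_1,\ z^-_t\},\\
\underline b^{\,t}_k&=-t(c_{n-1}-c_k)-\min\{c_{n-1}-c_k,\ z^+_t\}.
\end{aligned}
\end{equation}
In particular $\beta^t_1=\alpha^t_{n-1}=1$. If $n\le3$, Theorem \ref{thm:privacy} gives $\pi_t=p_t$, and silence is greatest. Assume from now on that $n\ge4$.

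\medskip\noindent\textbf{Step 2: Old tents are combinations of new ones.} By \eqref{eq:gaussbounds}, when $k-1$ is raised to $k$, both $\overline b^{\,t}$ and $\underline b^{\,t}$ rise by an amount between $t(c_k-c_{k-1})$ and $(t+1)(c_k-c_{k-1})$.

Fix $t\ge1$, a history $x^t$, and a tent $q=g^{t-1,m}$. Let $\eta_k=\delta_k^{-1}\log(q_{k+1}/q_k)$. It equals $\overline b^{\,t-1}_k$ for $k<m$ and the smaller number $\underline b^{\,t-1}_k$ for $k\ge m$. Hence $\eta_k-\eta_{k-1}\le t(c_k-c_{k-1})$. It follows that $\overline b^{\,t}_k-\eta_k$ is nondecreasing in $k$ and $\eta_k-\underline b^{\,t}_k$ is nonincreasing. Both are nonnegative, and their sum is at least $t(c_{n-1}-c_1)>0$. Therefore
\[
\lambda_k=\frac{\overline b^{\,t}_k-\eta_k}{(\overline b^{\,t}_k-\eta_k)+(\eta_k-\underline b^{\,t}_k)}
\]
lies in $[0,1]$ and is nondecreasing, and $q_{k+1}/q_k=(\alpha^t_k)^{\lambda_k}(\beta^t_k)^{1-\lambda_k}$. Lemma \ref{lem:tents} gives weights $w_t(m,m')\ge0$, Borel in $x^t$, with
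\[
g^{t-1,m}=\sum_{m'}w_t(m,m')\,g^{t,m'} .
\]

\noindent\textbf{Step 3: The communication.} Every date-$0$ tent is the vector of ones. Set $m_0=1$. In state $k$, after the report $m_{t-1}=m$, report $m_t=m'$ with probability
\[
w_t(m,m')\,g^{t,m'}_k\big/g^{t-1,m}_k .
\]
These probabilities sum to one and require no foresight. The product telescopes:
\[
Q^t_k(m_1,\dots,m_t)=g^{t,m_t}_k\prod_{s\le t}w_s(m_{s-1},m_s).
\]
So \eqref{eq:DP} holds, and the communication lies in $\cH_0$. Summing over earlier reports shows that, given $x^t$, the report $m_t$ is a tight experiment with cutoffs $j_k=k$. Given $x^t$, every member of $\cH_0$ is admissible by Theorem \ref{thm:privacy}. Lemma \ref{lem:tight} now shows that the communication is greatest, and Lemma \ref{lem:pad} makes it secret.
\end{proof}

\section{Proofs for Section \ref{sec:full}}

\subsection{Construction of the Message}

Part (i) of the next lemma is the existence theorem for maximal agreement couplings \citep[Theorem 1.2]{vollering}. We include a construction because we also need part (ii). For a measure $M$ on $E^i$, write $\overline M$ for its projection on the first $i-1$ coordinates.

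\begin{lemma}\label{lem:coupling}
Let $R$ and $R'$ be laws of sequences in a standard Borel space $E$, and let $R_i$ and $R'_i$ be the laws of their first $i$ terms. There is a coupling $(r,r')$ such that, for every $i$:
\begin{enumerate}[(i)]
\item $\Pr\big((r_1,\dots,r_i)=(r'_1,\dots,r'_i)\in\cdot\,\big)=R_i\wedge R'_i$;
\item almost surely, the measure $\Pr(r'_i\in\cdot\,,\text{ the first disagreement is at }i\mid r)$ is absolutely continuous with respect to the $R'$-law of the $i$th term given the prefix $(r_1,\dots,r_{i-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M_i=R_i\wedge R'_i$, $N_i=R_i-M_i$, and $N'_i=R'_i-M_i$, where $M_0$ is the unit mass at the empty sequence. Then $\overline M_i\le M_{i-1}$, and
\begin{equation}\label{eq:residual}
\overline N_i=N_{i-1}+(M_{i-1}-\overline M_i),\qquad
\overline{N'_i}=N'_{i-1}+(M_{i-1}-\overline M_i).
\end{equation}
The two sequences start out linked. At step $i$, a linked pair stays linked with probability $d\overline M_i/dM_{i-1}$, evaluated at its common prefix, and then draws a common next term from the disintegration of $M_i$. Otherwise it is unlinked for good. Unlinked sequences, including newly unlinked ones, draw their next terms independently from the disintegrations of $N_i$ and $N'_i$.

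By induction and \eqref{eq:residual}, after step $i$ the linked prefix has measure $M_i$, and the unlinked prefixes have measures $N_i$ and $N'_i$. So the marginals are $R$ and $R'$. Since $N_i$ and $N'_i$ are mutually singular, the first disagreement almost surely occurs at the step of unlinking. This proves (i). At that step, $r'_i$ is drawn from the disintegration of $N'_i\le R'_i$, independently of the rest of $r$. This proves (ii).
\end{proof}

Let $0=\sigma_0<\sigma_1<\cdots$ be the successive directional dates of a news path, with $\sigma_i=\infty$ once there are no more. Define its $i$th \emph{record} to be $x^{\sigma_i}$ if $\sigma_i<\infty$, and the pair $(x,\omega)$ otherwise. Each record determines the earlier ones, and the sequence of records determines $x$. In state $k$, the law of the $i$th record has density $f^s_k$ on records of finite length $s$, with respect to a measure that does not depend on $k$. Infinite records of different states are never equal.

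For each $k<n$, couple the record sequences of states $k$ and $k+1$ by Lemma \ref{lem:coupling}. Join these couplings into a Markov chain $r^1,\dots,r^n$, and let $\psi_k$ be the path determined by $r^k$. On finite decreasing records, the minimum of the two laws is the law of state $k+1$. On finite increasing records it is the law of state $k$. By Lemma \ref{lem:coupling}(i), almost surely, for all $t$ and $k<n$,
\begin{equation}\label{eq:follow}
\psi_{k+1}^t\text{ is decreasing or }\psi_k^t\text{ is increasing}\quad\Longrightarrow\quad\psi_k^t=\psi_{k+1}^t .
\end{equation}

Draw $\omega\sim\mu$ independently of $\psi=(\psi_1,\dots,\psi_n)$, and set $x=\psi_\omega$. Then $(\omega,x)$ has the required law, and a sender who knows $(\omega,x)$ can draw $\psi$ from its conditional distribution. Define
\[
C_t=\{k:\psi_k^t=x^t\},\qquad
B_t=\begin{cases}C_{\tau_t}&\text{if }\tau_t<\infty,\\ \{\omega\}&\text{if }\tau_t=\infty.\end{cases}
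\]
By \eqref{eq:follow}, $C_t$ is a lower tail when $x^t$ is decreasing and an upper tail when $x^t$ is increasing.

\subsection{Proof of Theorem \ref{thm:foresight}}

\begin{proof}
\textbf{Upper bound.} Take any member of $\cH_\infty$ and fix $t$. Let $\pi^*=\pi_{\tau_t}$ if $\tau_t<\infty$, and $\pi^*=e_\omega$ otherwise. For $s\ge t$, the event $\{\tau_t=s\}$ is determined by $x^s$, and $\pi_s=\E[e_\omega\mid x^s,y^s]$. Hence $\E[\pi^*\mid x^t,y^t]=\pi_t$, and $\E V(\pi_t)\le\E V(\pi^*)$.

On $\{\tau_t=s\}$, condition \eqref{eq:PD} places $\pi_s$ in the same simplex as $p_s$. There $V\le\widehat V$, and $\widehat V$ is affine. Since $\E[\pi_s\mid x^s]=p_s$,
\begin{equation}\label{eq:static}
\E[V(\pi_s)\mid x^s]\le\widehat V(p_s),
\end{equation}
with equality if $\pi_s$ is almost surely a vertex. Summing over $s$ shows that $\E V(\pi^*)$ is at most the right side of \eqref{eq:value}.

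\medskip\noindent\textbf{Attainment.} Given $\psi$, write $j\sim_tk$ if $j=k$ or if $\psi_j$ and $\psi_k$ share a directional history of length at least $t$. This is an equivalence relation, and $B_t$ is the class of $\omega$. The relations become finer as $t$ grows, and $j\sim_tk$ implies $\psi_j^t=\psi_k^t$. Thus the sets $B_t$ are nested, and $(x^t,B_1,\dots,B_t)$ is a function of $(\psi,B_t)$.

Because $\psi$ is independent of $\omega$, the posterior given $(\psi,B_t)$ is $\mu(\cdot\mid B_t)$. By iterated expectations, the communication $y_t=B_t$ therefore has $\pi_t=\mu(\cdot\mid B_t)$. At a directional history $B_t=C_t$, so $\pi_t$ is a vertex of each simplex that contains $p_t$. Hence \eqref{eq:PD} holds and \eqref{eq:static} is an equality. Finally, $B_t=B_{\tau_t}$ if $\tau_t<\infty$ and $B_t=\{\omega\}$ otherwise. So $\pi_t=\pi^*$, and \eqref{eq:value} follows.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:single} and Corollary \ref{cor:lasttie}}

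\begin{proof}[Proof of Theorem \ref{thm:single}]
Send $y_1=\psi$ and nothing afterward. This is secret, and $\pi_t=\mu(\cdot\mid C_t)$. At a directional history this belief is a vertex of each simplex that contains $p_t$. So \eqref{eq:PD} holds and $\E[V(\pi_t)\mid x^t]=\widehat V(p_t)$. By Theorem \ref{thm:foresight}, it remains to show that $C_t=B_t$ almost surely. Under (i) this holds because $\tau_t=t$.

Assume (ii). For $j\le l<n$ and $i\ge1$, consider the following event: $r^l$ and $r^{l+1}$ first disagree at term $i$, their last common record has length $\sigma$ (with $\sigma=0$ if $i=1$), and $\psi_{l+1}$ and $\psi_j$ have the same item at date $\sigma+1$. Condition on $r^1,\dots,r^l$, which fixes $\sigma$ and $\psi_j$. By the Markov property, Lemma \ref{lem:coupling}(ii), and assumption (ii), the item of $\psi_{l+1}$ at date $\sigma+1$ has no atoms on the event of a first disagreement at $i$. So the event is null. Discard these countably many null events.

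Suppose now that $\psi_j^t=\psi_k^t$ with $j<k$. Let $\sigma=\sigma_{i-1}$ be the last directional date strictly before $t$ on this common history. By \eqref{eq:follow}, all states between $j$ and $k$ share the history up to $\sigma$. If $r^j_i\ne r^k_i$, take the largest $l\in\{j,\dots,k-1\}$ with $r^l_i\ne r^{l+1}_i$. Then $r^{l+1}_i=r^k_i$. So at date $\sigma+1\le t$, the path $\psi_{l+1}$ has the same item as $\psi_k$, and hence as $\psi_j$. This is a discarded event. Therefore $r^j_i=r^k_i$. A record shared by two states is finite, and this one ends at a directional date at least $t$. Thus $j\sim_tk$, which proves $C_t=B_t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lasttie}]
The walk tends to $-\infty$ in state $1$ and to $+\infty$ in state $2$. So $T$ is finite, and for $t>T$ the sign of $S_t$ reveals the state. A history $x^s$ with $S_s=0$ has the same probability in both states. By symmetry, so does the event that the walk never returns to zero afterward. Hence $(T,x^T)$ is independent of the state. This gives secrecy, and $\pi_t=\mu$ for $t\le T$. In all cases $\pi_t$ is a vertex of each simplex that contains $p_t$. So \eqref{eq:PD} holds and $\E V(\pi_t)=\E\widehat V(p_t)$, which is the value \eqref{eq:value}.
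\end{proof}

\subsection{Proof of Proposition \ref{prop:rates}}

\begin{proof}
\textbf{Full foresight.} The function $V(p)=-\min\{p(k)/\mu(k),\,p(k+1)/\mu(k+1)\}$ is convex, affine on $\Delta^-$ and on $\Delta^+$, and zero at every $e_j$. Ties at positive dates have probability zero. So \eqref{eq:value} gives
\[
\mathrm{err}^\infty_k(t)=P_{k+1}(\tau_t<\infty,\ x^{\tau_t}\text{ decreasing})+P_k(\tau_t<\infty,\ x^{\tau_t}\text{ increasing}).
\]
The first term lies between $P_{k+1}(S_t\le tc_1)$ and $\sum_{s\ge t}P_{k+1}(S_s\le sc_1)$. By the normal tail estimate, it decays at rate $(\theta_{k+1}-c_1)^2/2$. Likewise, the second term decays at rate $(c_{n-1}-\theta_k)^2/2$. The smaller of the two rates is $(d_k+\delta_k/2)^2/2$. For $k\in\{1,n-1\}$ we have $d_k=0$, so this equals $\delta_k^2/8$. Silence attains that rate, which settles these two values of $k$ for every $\ell$.

\medskip\noindent\textbf{Bounded foresight.} Let $2\le k\le n-2$ and $\ell<\infty$. Use the communication of Theorem \ref{thm:gaussian}, and guess $k+1$ when $m_t>k$. Given $x^t$, the two error probabilities are at most $1/\beta^t_k$ and $\alpha^t_k$. By \eqref{eq:gaussbounds}, $\mathrm{err}^\ell_k(t)\le2e^{-t\delta_kd_k}$.

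For the converse, suppose $d_k=c_k-c_1$; the other case is symmetric. Put $s=t+\ell$ and $K=e^{(s+1)\delta_kd_k}$, so that $\beta^s_k\le K$. By Theorem \ref{thm:privacy}, every member of $\cH_\ell$ has $Q^t_k\ge Q^t_{k+1}/K$. Showing the receiver $x^s$ can only lower her error, so
\[
\mathrm{err}_k(t)\ \ge\ \E\big[\text{mass of }f^s_kQ^t_k\wedge f^s_{k+1}Q^t_{k+1}\big]\ \ge\ \E\min\{f^s_k/K,\ f^s_{k+1}\}.
\]
On $\{S_s\ge sc_1\}$ the minimum is $f^s_k/K$. Since $\theta_k>c_1$, this event has probability at least $1/2$ under $P_k$. Thus $\mathrm{err}^\ell_k(t)\ge1/(2K)$, and the rate is $\delta_kd_k$.

Finally, $d_k>\delta_k/2$ for $2\le k\le n-2$, and $\frac12(d_k+\delta_k/2)^2-\delta_kd_k=\frac12(d_k-\delta_k/2)^2$. This gives both strict inequalities. The communications of Theorems \ref{thm:gaussian} and \ref{thm:single} are secret and attain the stated rates.
\end{proof}

\end{document}
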